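# The cost of slicing one ergodic diffusion trajectory into independent repeated paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a $d$-dimensional diffusion with periodic coefficients, a known nondegenerate diffusion matrix and an unknown $\beta$-Hölder drift. We determine how long a single trajectory must be if it is to be converted, without knowledge of the drift, into $N$ independent paths of fixed duration issued from a prescribed point. The error is measured by Le Cam's deficiency. For continuous observations, or a sampling step $O(1/N)$, the critical length is $\kappa_1N$ if $d=1$, $\kappa_2N\log N$ if $d=2$, and of order $N^{(2\beta+d)/(2\beta+2)}$ if $d\ge3$. The constants $\kappa_1,\kappa_2$ are sharp. For $d\geq3$ and continuous observations, we also obtain the exact order of the deficiency for all sample sizes and lengths. In that setting we treat arbitrary starting points as well, up to logarithmic factors in the length.

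AMS Subject Classification: 62B15, 62M05, 60J60

## 1 Introduction

Two observation schemes dominate nonparametric inference on the drift $b$ of the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^d. \tag{1.1}$$
In the first, one ergodic trajectory is recorded on a long interval $[0,L]$. In the second, $N$ independent paths start from a known point $x_0$ and are recorded on a fixed interval $[0,T]$.

In their conclusion, Denis, Dion & Martinez (2021) ask whether a long trajectory can be cut into a sample of the second kind. They identify two obstacles: every piece must start at $x_0$, and the number of pieces is random. They work with $d=1$. For $d\ge2$ the first obstacle is much more serious, because the trajectory never visits $x_0$.

We answer this question in every dimension, for periodic coefficients and known $\sigma$. We allow every randomized transformation of the data that does not depend on $b$, so our lower bounds are not tied to a particular cutting rule.

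### 1.1 State of the art

Drift estimation from repeated paths was developed by Comte & Genon-Catalot (2020) and Denis, Dion & Martinez (2021). For a continuously observed recurrent scalar diffusion, independent copies can be extracted by the strong Markov property; see for instance Marie (2026).

In higher dimension, the usual substitute for return times is the splitting of Nummelin (1978), which Löcherbach & Loukianova (2008) adapted to diffusions. It requires the transition density. Bertail & Clémençon (2006) replace that density by an estimate to obtain approximate regeneration blocks, and our first construction borrows this idea. Simulation from an unknown finite chain is studied by Lovász & Winkler (1995).

Le Cam's theory has mainly been used to compare one long trajectory with a Gaussian model (Delattre & Hoffmann, 2002; Dalalyan & Reiß, 2006, 2007). Exact orders of deficiencies are known in few nonparametric problems, density estimation being one (Ray & Schmidt-Hieber, 2018). We know of no published result giving the optimal length for slicing.

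### 1.2 Main contributions

Let $\delta$ be the smallest total variation error with which the $N$ paths can be produced from the long trajectory, uniformly over a $\beta$-Hölder ball of periodic drifts.

First, we locate the length at which $\delta$ passes from $1$ to $0$ (Theorem 3.1). The result holds for continuous data and for a sampling step $O(1/N)$.

| Dimension | Critical length |
|---|---|
| $d=1$ | $\kappa_1N$ |
| $d=2$ | $\kappa_2N\log N$ |
| $d\ge3$ | order $N^{(2\beta+d)/(2\beta+2)}$ |

Slicing is therefore always possible, but it has linear cost only in dimension one.

Second, for $d\ge3$ and continuous data, we prove (Theorem 4.2) that for all $N$ and $L$
$$\delta\asymp 1\wedge\sqrt N\,(N/L)^{(\beta+1)/(d-2)}.$$
The upper bound uses no estimator of $b$. It steers a new path onto the observed trajectory by recombining observed increments.

Third, in the same setting, we allow arbitrary starting points $x_1,\dots,x_N$. Up to logarithmic factors in $L$, the deficiency is then determined by the Newtonian potential of these points (Theorem 4.3).

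### 1.3 Outline of the paper

Section 2 sets up the model. Section 3 describes a slicing procedure and gives the critical lengths. Section 4 contains the non-asymptotic results for $d\geq 3$. All proofs are in the Appendix.

## 2 General framework

### 2.1 Assumptions

Fix $T,\beta,R>0$ and put $m=\lceil\beta\rceil-1$. The following assumptions are in force throughout.

**Assumption 2.1.** The matrix $\sigma$ is known, $\mathbb Z^d$-periodic, of class $C^2$ and everywhere invertible. We write $a=\sigma\sigma^\top$.

**Assumption 2.2.** The drift belongs to the set $\Sigma(\beta,R)$ of $\mathbb Z^d$-periodic vector fields whose derivatives of order $0,\dots,m$ are bounded by $R$, and whose derivatives of order $m$ are $(\beta-m)$-Hölder with constant $R$.

Unless stated otherwise, positive constants $c,C$ depend only on $d,\sigma,\beta,R,T$.

### 2.2 Notation and transition densities

We write $|\cdot|$ for the Euclidean norm and $\|x-y\|$ for the distance modulo $\mathbb Z^d$. Balls $B(z,r)$ are closed and are taken modulo $\mathbb Z^d$. Pieces of trajectory are translated by integer vectors when needed.

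We use the estimates of Aronson (1968), which hold uniformly over all measurable drifts bounded by $R$. The transition density satisfies, for $0<t\le T+2$,
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}. \tag{2.1}$$
It is also Hölder continuous in $(t,x,y)$ for $t$ away from $0$, with constants depending only on the ellipticity and on bounds for $a$, $\nabla a$ and $b$.

Let $\bar p_t$ be the transition density modulo $\mathbb Z^d$ and $P_t$ the semigroup. By (2.1) and Doeblin's argument, there is an invariant density $\mu_b$ on the torus, and
$$c\le\mu_b\le C,\qquad |\bar p_t(x,y)-\mu_b(y)|\le Ce^{-ct}\quad(t\ge1). \tag{2.2}$$
The functions $\mu_b$ are equicontinuous. Put $f_b=\int_0^T\bar p_t(x_0,x_0)\,dt$. Uniform convergence of drifts implies convergence of the laws, hence of the densities by equicontinuity. So $\mu_b(x_0)$ and $f_b$ are continuous in $b$ for the supremum norm.

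### 2.3 Measure of performance

All paths are observed on the grid $\Delta\mathbb N$, which is assumed to contain $T$ and $L$. The value $\Delta=0$ means continuous observation.

Let $\mathbf Q_b^L$ be the law of the observed solution of (1.1) on $[0,L]$, with $X_0$ uniform on $[0,1]^d$. Let $\mathbf P_b^N$ be the law of $N$ independent observed solutions on $[0,T]$ started at $x_0$. The deficiency is
$$\delta(L,N)=\inf_{\mathcal K}\ \sup_{b\in\Sigma(\beta,R)}\big\|\mathcal K\mathbf Q_b^L-\mathbf P_b^N\big\|_{TV}\in[0,1],$$
where $\mathcal K$ ranges over Markov kernels that do not depend on $b$ (Le Cam, 1986).

For any loss with values in $[0,1]$, a procedure for repeated paths can thus be transferred to the long trajectory at an additional risk arbitrarily close to $\delta(L,N)$. The deficiency is nonincreasing in $L$.

### 2.4 Occupation near the starting point

Let $\underline t$ be the last grid time not exceeding $t$, and put $O_t(h)=\int_0^th(X_{\underline s})\,ds$. Let $\lambda(r)$ equal $1$, $\log(1/r)$ or $r^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$. Set
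$$F_b(r)=f_b\quad(d=1),\qquad F_b(r)=\frac{\log(1/r)}{\pi|\det\sigma(x_0)|}\quad(d=2).$$

**Lemma 2.3.** *Fix $A>0$. Let $r$ be small, let $\Delta\le r^2$, and let $h\le Ar^{-d}$ be a probability density on the torus. The following hold uniformly in $b$ and $h$, with constants that may depend on $A$.*

*(i) $\sup_x\mathbb E_xO_T(h)\le C\lambda(r)$ and $\sup_x\mathbb E_xO_T(h)^2\le C\lambda(r)^2$.*

*(ii) If $X_0$ is uniform and $t$ is a grid time, then $\mathbb E\big(O_t(h)-t\int h\mu_b\big)^2\le Ct\lambda(r)$.*

*(iii) Suppose that $h$ is supported in $B(x_0,r)$ and $\|x-x_0\|\le Ar$. If $d\le2$, then $\mathbb E_xO_T(h)=(1+o(1))F_b(r)$ as $r\to0$. If $d\ge3$ and $\Delta=0$, then $\mathbb E_xO_T(h)\ge cr^{2-d}$, uniformly in $x_0$.*

## 3 Slicing from a common starting point

### 3.1 Slicing strategy

Choose a small radius $r$ such that $\tau=r^2$ is a grid time, and a grid time $L'<L$.

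**Pilot estimate.** Let $\varphi(x)$ be the vector of monomials of degree at most $m$ in $(x-x_0)/r$. We define it on $x_0+[-\frac12,\frac12)^d$ and extend it periodically. Put $\varphi_0=\varphi\mathbb 1_{B(x_0,r)}$ and
$$G=\int_0^{L'}\varphi_0\varphi_0^\top(X_{\underline t})\,dt,\qquad \widehat\theta=G^{-1}\int_0^{L'}\varphi_0(X_{\underline t})\,dX_t^\top,$$
with $\widehat\theta=0$ if $G$ is singular. Let $\widehat b(x)$ be the projection of $\widehat\theta^\top\varphi(x)$ on $\{|v|\le R\}$. Let $\widehat p$ be the transition density for the drift $\widehat b$. By (2.1), there are an integer $q$ and a constant $C_*$ such that
$$\widehat p_\tau(x_0,z)\le C_*\,\widehat p_{q\tau}(y,z)\qquad\text{for all $z$ and all }|y-x_0|\le r.$$

**Trials.** From time $L'$ on, repeat the following steps.

1. Wait for a grid time at which the trajectory is in $B(x_0,r)$. Call its position $y$.
2. Let $Z$ be its position $q\tau$ time units later. We call this time interval a *trial*. Accept $Z$ with probability $\widehat p_\tau(x_0,Z)/(C_*\widehat p_{q\tau}(y,Z))$. If $Z$ is rejected, return to step 1.
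3. Draw a bridge of the $\widehat b$-diffusion from $x_0$ to $Z$, of duration $\tau$. Append the next $T-\tau$ time units of the observed trajectory, and output the resulting path on the grid.

We stop when $N$ paths have been produced. If the data run out earlier, the output is arbitrary.

### 3.2 The critical length

Let $\ell_N$ equal $N$, $N\log N$ or $N^{(2\beta+d)/(2\beta+2)}$ according as $d=1$, $d=2$ or $d\ge3$. Define
$$\kappa_1=\sup_{b\in\Sigma(\beta,R)}\frac{f_b}{\mu_b(x_0)},\qquad \kappa_2=\sup_{b\in\Sigma(\beta,R)}\frac{1}{2\pi(\beta+1)\,|\det\sigma(x_0)|\,\mu_b(x_0)}.$$

**Theorem 3.1.** *Grant Assumptions 2.1 and 2.2. Let $N\to\infty$, with $L$ and $\Delta\geq0$ depending on $N$, and with $N\Delta$ bounded.*

*(i) Let $d\in\{1,2\}$. Then $\delta(L,N)\to0$ if $\liminf L/\ell_N>\kappa_d$, and $\delta(L,N)\to1$ if $\limsup L/\ell_N<\kappa_d$.*

*(ii) Let $d\ge3$. Then $\delta(L,N)\to0$ if $L/\ell_N\to\infty$, and $\delta(L,N)\to1$ if $L/\ell_N\to0$.*

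For $d\ge2$, the lengths can be read as follows. Repeated paths detect features of the drift near $x_0$ down to a scale $r$ of about $N^{-1/(2\beta+2)}$. At that scale their occupation density has order $N\lambda(r)$. The long trajectory has occupation density $L\mu_b(x_0)$, and it must match this value.

Below the critical length, the proof gives a finite list of drifts that repeated paths identify with probability close to one. Every rule based on the long trajectory has average success probability close to zero on that list.

## 4 Optimal rates in dimension at least three

In this section $d\ge3$ and $\Delta=0$.

### 4.1 A coupling that does not estimate the drift

The error bound for the procedure of Section 3.1 contains the variance of the pilot estimate. The next result removes this term. It modifies the reflection coupling of Lindvall & Rogers (1986). Reflecting observed increments also reflects their unknown drift, and we repair this with a linear combination of increments observed nearby.

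**Proposition 4.1.** *There are constants $K,r_0,c,C$ with the following property. For every $z$ and $r\le r_0$, there are $K+1$ target balls of radius $cr$ contained in $B(z,Cr)$. Suppose that we are given $K+1$ independent solutions of (1.1) on $[0,T]$, one started in each target ball, and an independent Brownian motion. Then we can construct, without using $b$, a stopping time $\zeta\le T$ and an Itô process $(Y_t)_{t\le\zeta}$ with $Y_0=z$ such that:*

*(i) $Y$ has diffusion matrix $a(Y_t)$ and drift $b(Y_t)+e_t$, where $|e_t|\le C$ and $\mathbb E\int_0^\zeta|e_t|^2dt\le Cr^{2\beta+2}$;*

*(ii) $\mathbb P(\zeta=T)\ge1/2$, and $|Y_\zeta-z|\le Cr$ on $\{\zeta<T\}$.*

We call this construction a *round at scale $r$*. If $\zeta<T$, the path can be extended by a further round started from $Y_\zeta$.

### 4.2 Upper and lower bounds

**Theorem 4.2.** *Grant Assumptions 2.1 and 2.2, and let $d\ge3$ and $\Delta=0$. For all $N\ge1$ and $L\ge1$,*
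$$c\left(1\wedge\sqrt N\Big(\frac NL\Big)^{\frac{\beta+1}{d-2}}\right)\le\delta(L,N)\le C\left(1\wedge\sqrt N\Big(\frac NL\Big)^{\frac{\beta+1}{d-2}}\right).$$

In particular, no constant multiple of $\ell_N$ makes the deficiency vanish. This contrasts with dimensions one and two.

### 4.3 Arbitrary starting points

Now let the $j$-th path start from a prescribed point $x_j$, with repetitions allowed. Denote the corresponding deficiency by $\delta(L,\mathbf x)$. For $u>0$, define $r_j(u)>0$ and $\Phi(u)$ by
$$\sum_{k=1}^N\big(\|x_k-x_j\|+r_j(u)\big)^{2-d}=u,\qquad \Phi(u)=\sum_{j=1}^Nr_j(u)^{2\beta+2}. \tag{4.1}$$

**Theorem 4.3.** *Grant Assumptions 2.1 and 2.2, and let $d\ge3$ and $\Delta=0$. For all $N\ge1$, all $x_1,\dots,x_N$ and all $L\ge2$,*
$$c\big(1\wedge\Phi(CL\log L)\big)\le\delta(L,\mathbf x)^2\le C\,\Phi\big(cL/(\log L)^d\big).$$

**Corollary 4.4.** *In the setting of Theorem 4.3, let the $N$ points form a regular grid on an $s$-dimensional coordinate subtorus, $1\le s\le d$. Let $L=N^\gamma$ with $\gamma>0$, and put*
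$$\gamma_*=\max\Big\{1,\ 1+\frac{d-2-s}{2\beta+2},\ \frac{d-2}{2\beta+2}\Big\}.$$
*As $N\to\infty$, the deficiency tends to $0$ if $\gamma>\gamma_*$, and stays bounded away from $0$ if $\gamma<\gamma_*$.*

For these designs the critical exponent equals one exactly when $s\ge d-2$ and $\beta\ge d/2-2$.

## 5 Conclusion

Under our assumptions, a long trajectory can always be turned into repeated paths from a prescribed point. In dimension two or more, repeated paths carry so much information near that point that the cost is superlinear.

The results use periodic coefficients and a known elliptic $\sigma$. We have not treated low-frequency sampling, or the reverse operation of pasting short paths together. We do not claim that the logarithmic factors in Theorem 4.3 are optimal.

## References

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 607–694.

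Bertail, P. & Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* **12**, 689–712.

Comte, F. & Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* **48**, 3336–3365.

Dalalyan, A. & Reiß, M. (2006). Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Related Fields* **134**, 248–282.

Dalalyan, A. & Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137**, 25–47.

Delattre, S. & Hoffmann, M. (2002). Asymptotic equivalence for a null recurrent diffusion. *Bernoulli* **8**, 139–174.

Denis, C., Dion, C. & Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. *Bernoulli* **27**, 2675–2713.

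Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lindvall, T. & Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14**, 860–872.

Löcherbach, E. & Loukianova, D. (2008). On Nummelin splitting for continuous time Harris recurrent Markov processes and application to kernel estimation for multi-dimensional diffusions. *Stochastic Process. Appl.* **118**, 1301–1321.

Lovász, L. & Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* **2**, R15.

Marie, N. (2026). On a universal strictly decreasing nonparametric estimator applied to the drift function of a recurrent diffusion process estimation. arXiv:2603.14037.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

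Ray, K. & Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101–170.

Revuz, D. & Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer.

Veretennikov, A. Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* **39**, 387–403.

# Appendix

## A Technical results

**Lemma A.1.** *Suppose that paths $Y^1,\dots,Y^N$ of duration $T$ are grown in a common filtration from points $x_1,\dots,x_N$. One path grows at a time, and switches occur at stopping times. Suppose that the growing path $Y^j$ has diffusion matrix $a(Y^j)$ and drift $b(Y^j)+e_t$, with $e$ bounded. Then the total variation distance between the law of $(Y^j)_j$ and that of independent solutions of (1.1) from the $x_j$ is at most*
$$C\Big(\mathbb E\int_0^{NT}|e_t|^2dt\Big)^{1/2}.$$

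*Proof.* Girsanov's theorem removes $e$ at a Kullback–Leibler cost of at most $C\,\mathbb E\int|e_t|^2dt$. Under the new measure, the driving martingales of different paths are orthogonal. By Knight's theorem (Revuz & Yor, 1999, Chapter V), they are independent Brownian motions in their own clocks. Equation (1.1) is pathwise unique (Veretennikov, 1981), so the paths are independent solutions. Pinsker's inequality gives the bound. □

**Lemma A.2.** *Let $d\ge3$ and let $B=B(z,s)$, $B'=B(z',s')$ have small radii. For the stationary process on $[0,1]$,*
$$cs^{d-2}\le\mathbb P(\text{hit }B)\le Cs^{d-2},\qquad \mathbb P(\text{hit }B\text{ and }B')\le C\Big(\frac{ss'}{\|z-z'\|+s+s'}\Big)^{d-2}.$$
*From any starting point, $B$ is hit before time $Cs^{2-d}$ with probability at least $1/2$.*

*Proof.* By (2.1), a path started in $B$ spends an expected time of order $s^2$ in $B$ during $[0,1]$. From a point $x$, the expected time in $B$ during $[0,2]$ is at most $Cs^d(s+\|x-z\|)^{2-d}$. The strong Markov property gives
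$$\mathbb P_x(\text{hit $B$ by time }1)\le C\big(s/(s+\|x-z\|)\big)^{d-2}.$$
In the stationary regime the expected time in $B$ has order $s^d$. The same argument then gives the first assertion.

If $\|z-z'\|\ge2(s+s')$, the second assertion follows by applying the strong Markov property when the first ball is hit. Otherwise it follows from the bound for the smaller ball.

Finally, $\bar p_1(x,\cdot)\ge c\mu_b$. Hence each interval of length $2$ contains a hit with conditional probability at least $cs^{d-2}$. □

## B Proof of Section 2

*Proof of Lemma 2.3.* By (2.1), $P_th\le C(r^2+t)^{-d/2}$ for $t\le T+2$. Since $\Delta\le r^2$, integrating at the times $\underline t$ gives the first bound in (i). The Markov property gives the second.

In the stationary regime,
$$|\operatorname{Cov}(h(X_0),h(X_t))|\le C\,\big\|P_th-\textstyle\int h\mu_b\big\|_\infty.$$
By the preceding bound and (2.2), the integral of the right side along the grid is at most $C\lambda(r)$. The uniform density is at most $C\mu_b$, so (ii) follows.

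We turn to (iii). For $d=1$, use equicontinuity and dominated convergence. For $d\ge3$, integrate the lower bound in (2.1) over $[r^2,2r^2]$.

For $d=2$, rescale space by $\sqrt t$ around $x_0$. As $t\to0$, the rescaled coefficients converge to $0$ and $\sigma(x_0)$, and the rescaled densities are equicontinuous. Therefore
$$t\,\bar p_t(x,y)\to(2\pi|\det\sigma(x_0)|)^{-1}$$
when $t\to0$ and $(\|x-x_0\|+\|y-x_0\|)/\sqrt t\to0$, uniformly in $b$. Apply this on $Dr^2\le t\le1/D$. The remaining times contribute $O(\log D)$. Let $r\to0$ and then $D\to\infty$. □

## C Proof of Section 3

### Proof of Theorem 3.1: convergence to zero

Take $L'\sim\varepsilon L$ for a small fixed $\varepsilon>0$. Take $r\sim\vartheta_NN^{-1/(2\beta+2)}$, where $\vartheta_N\to0$ and $\vartheta_N\ge1/\log N$. For $d\ge3$, let $\vartheta_N$ decrease so slowly that $\vartheta_N^{2-d}\ell_N/L\to0$.

Since $\Delta/r^2\to0$, we may take $r^2$ on the grid. In every dimension,
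$$Nr^{2\beta+2}\to0,\qquad Nr^2\Delta^{\beta\wedge1}\to0,\qquad Nr^{2-d}/L\to0,\qquad \lambda(r)/L\to0. \tag{C.1}$$
The second limit uses $\beta\wedge1>\beta/(\beta+1)$. All estimates below are uniform in $b$.

**Step 1: the pilot estimate.** Choose finitely many disjoint small balls $B_i$ in the unit ball, centred at a unisolvent set for polynomials of degree at most $m$. If they are small enough, $\sum_i\min_{B_i}P^2$ dominates a constant times the squared norm of the coefficients of any such polynomial $P$.

By Lemma 2.3(ii), with probability tending to one, $X_{\underline t}$ spends a time at least $cL'r^d$ in each $x_0+rB_i$ before $L'$. On that event $G\ge cL'r^dI$.

Let $\theta^\top\varphi$ be the Taylor polynomial of $b$ at $x_0$. Then
$$G(\widehat\theta-\theta)=\int_0^{L'}\varphi_0(X_{\underline t})\big(b(X_t)-\theta^\top\varphi(X_{\underline t})\big)^\top dt+\int_0^{L'}\varphi_0(X_{\underline t})\big(\sigma(X_t)dW_t\big)^\top.$$
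The first term has mean norm at most $CL'r^d(r^\beta+\Delta^{(\beta\wedge1)/2})$. The second has second moment at most $CL'r^d$.

Put $E=|\widehat\theta-\theta|+r^\beta$. Taylor's formula and (C.1) give
$$|\widehat b(x)-b(x)|\le CE\,(1+\|x-x_0\|/r)^{m+1},\qquad Nr^2E^2\to0\ \text{ in probability}. \tag{C.2}$$

**Step 2: the law of the output.** Run the procedure on an infinite trajectory and condition on the data up to $L'$. Let $\mathbb P^\circ$ be the law obtained when the drift of the trajectory is switched to $\widehat b$ during the trials.

Under $\mathbb P^\circ$, given the past, a trial is accepted at a point of $dz$ with probability $\widehat p_\tau(x_0,z)\,dz/C_*$. So the expected number of trials is $C_*N$. Moreover the outputs are independent diffusions from $x_0$, with drift $\widehat b$ on $[0,\tau]$ and drift $b$ afterwards.

By Girsanov's theorem, (2.1) and (C.2), each trial contributes at most $Cr^2E^2$ to the Kullback–Leibler divergence of $\mathbb P^\circ$ from the true law. The same bound holds for the divergence of each output from the desired path law. Both total variation distances are therefore at most $C\sqrt N\,rE$. This tends to zero in probability.

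**Step 3: the length used.** Let $h$ be the uniform density on $B(x_0,r)$, and let $S$ be the time at which the procedure ends. We bound $O_S(h)-O_{L'}(h)$ under $\mathbb P^\circ$.

The waiting periods contribute nothing. The trials contribute $O_P(Nr^{2-d})$, which is $o_P(N\lambda(r))$ when $d\le2$. The $N$ copied pieces are independent and start at distance $O_P(r)$ from $x_0$. Lemma 2.3(i),(iii) and Chebyshev's inequality give
$$O_S(h)-O_{L'}(h)\le\begin{cases}(1+o_P(1))\,NF_b(r),&d\le2,\\ O_P(Nr^{2-d}),&d\ge3.\end{cases}$$
By Step 2, this also holds under the true law. Under that law, Lemma 2.3(ii) gives
$$O_L(h)-O_{L'}(h)=(1-\varepsilon+o_P(1))\,L\mu_b(x_0).$$

For $d\le2$ we have $NF_b(r)/\mu_b(x_0)\le(1+o(1))\kappa_d\ell_N$. For $d\geq3$ we have $Nr^{2-d}=o(L)$. If $\varepsilon$ is small enough, it follows that $O_S(h)<O_L(h)$ with probability tending to one. On this event $S<L$, so the data do not run out. □

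### Proof of Theorem 3.1: convergence to one

We adapt the coding argument for orthogonal signals (see Gallager, 1968).

**Step 1: the hypotheses.** For $d\le2$, monotonicity lets us assume $L\sim\kappa\ell_N$ with $0<\kappa<\kappa_d$. Take $r=N^{-1/(2\beta+2)}/\vartheta_N$, where $\vartheta_N\to0$ and $\vartheta_N\ge1/\log N$. For $d\ge3$, we also require $Lr^{d-2}/N\to0$.

For $d\le2$, mollify and slightly shrink a drift that nearly attains $\kappa_d$. This gives a smooth $b_0\in\Sigma(\beta,R')$ with $R'<R$, and we put $F=F_{b_0}(r)$. For $d\ge3$, take $b_0=0$ and let $F=cr^{2-d}$ be the lower bound in Lemma 2.3(iii). In both cases we can fix $s\in(0,1/4]$ such that
$$(1+5s)\limsup\frac{L\mu_{b_0}(x_0)}{NF}<1-3s.$$

Fix an integer $M\ge2$. Choose smooth functions $\chi_1,\dots,\chi_M$ with disjoint supports in the unit ball and $\int\chi_j^2=1$. For a unit vector $v$, define periodically
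$$\psi_j(x)=\alpha\,\chi_j\Big(\frac{x-x_0}{r}\Big)\sigma(x_0)v,\qquad b_j=b_0+\psi_j,$$
where $\alpha>0$ is given by $N\alpha^2r^dF=2(1+5s)\log M$. Constants may now depend on $M$ and $b_0$. Since $\alpha^2\le C/(Nr^2)=o(r^{2\beta})$, each $b_j$ lies in $\Sigma(\beta,R)$ for large $N$.

Let $J_j$ be $\int|\sigma^{-1}\psi_j|^2(X_t)\,dt$ summed over the $N$ short paths. Let $J_j'$ be the same integral over the long trajectory. By Lemma 2.3 with $\Delta=0$, and by Markov's inequality for $J'_j$ when $d\ge3$,
$$J_j\ge2(1+4s)\log M,\qquad J'_j\le2(1-3s)\log M \tag{C.3}$$
with probability tending to one under $b_j$.

Let $Z_j$ and $Z'_j$ be the continuous-time likelihood ratios of $b_j$ to $b_0$ in the two experiments. Write $\mathbb P_j,\mathbb E_j$ for probability and expectation under $b_j$. The exponential supermartingale inequality gives
$$\mathbb E_j\,Z_j^{-s}e^{s(1-s)J_j/2}\le1,\qquad \mathbb E_j\,(Z'_j)^{s}e^{-s(1+s)J'_j/2}\le1.$$
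Together with (C.3), this yields
$$\mathbb P_j(Z_j\le M^{1+s})\le M^{-s^2}+o(1),\qquad \mathbb P_j(Z'_j>M^{1-s})\le M^{-s^2}+o(1). \tag{C.4}$$

**Step 2: the long trajectory cannot identify $j$.** Consider a randomized rule which selects $j$ with probability $\phi_j$, where $\sum_j\phi_j=1$. By (C.4),
$$\frac1M\sum_j\mathbb E_j\phi_j\le\frac{M^{1-s}}{M}\sum_j\mathbb E_0\phi_j+M^{-s^2}+o(1)\le2M^{-s^2}+o(1).$$

**Step 3: the repeated paths identify $j$.** The supports are disjoint, so $\mathbb E_jZ_k=1$ for $k\ne j$. Hence
$$\mathbb P_j\big(\max_{k\ne j}Z_k>M^{1+s/2}\big)\le M^{-s/2}.$$
With (C.4), this shows that $\log Z_j$ exceeds every other $\log Z_k$ by $\frac s2\log M$ with probability at least $1-2M^{-s^2}-o(1)$.

It remains to approximate these statistics from the grid. Put $u=a^{-1}\psi_k$. Then $\log Z_k$ is the sum over the paths of
$$\int_0^Tu(X_t)\cdot\big(dX_t-b_0(X_t)dt\big)-\frac12\int_0^T(u\cdot\psi_k)(X_t)\,dt.$$
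Replace $X_t$ by $X_{\underline t}$ in the integrands.

Let $g$ be bounded by $1$, $C/r$-Lipschitz and supported in $B(x_0,r)$. By (2.1), for $t\le\Delta$,
$$\mathbb E_x|g(X_t)-g(x)|\le C\frac{\sqrt\Delta}{r}\,e^{-\|x-x_0\|^2/(Cr^2)}.$$
Lemma 2.3(i) then bounds $\mathbb E\int_0^T|g(X_t)-g(X_{\underline t})|\,dt$ by $C(\sqrt\Delta/r)\,r^d\lambda(r)$.

Recall that $N\alpha^2r^d\lambda(r)$ is bounded. So the errors caused by freezing $u$ and $u\cdot\psi_k$ are $O(\sqrt\Delta/r)$, in variance for the martingale part and in absolute mean for the rest. Since $b_0$ is Lipschitz, freezing it costs in mean at most
$$CN\alpha r^d\lambda(r)\sqrt\Delta\le C\sqrt{N\Delta\,r^d\lambda(r)}\to0.$$

The index maximizing the discretized statistic is thus correct with probability at least $1-2M^{-s^2}-o(1)$. Compose this rule with any kernel $\mathcal K$ and apply Step 2. We get $\liminf\delta(L,N)\ge1-4M^{-s^2}$. Let $M\to\infty$. □

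## D Proof of Section 4

### Proof of Proposition 4.1

Use the space variable $\sigma(z)^{-1}(x-z)/r$ and divide time by $r^2$. On the ball of radius $2$, the new coefficients satisfy $\bar a=I+O(r)$ and $\bar b=O(r)$. Moreover $\bar b$ differs there from a polynomial of degree at most $m$ by $O(r^{\beta+1})$.

**Interpolation weights.** Fix a small $\varepsilon>0$, depending only on $d$. There are $\rho\in(0,1/4)$, points $u_1,\dots,u_K$ in the unit ball, and smooth weights $w_i(y)=w_i(y;\xi_1,\dots,\xi_K)$ such that
$$\sum_iw_i(y)P(\xi_i)=P(y),\qquad\sum_iw_i(y)^2\le\varepsilon^2$$
whenever $\deg P\le m$, $|y|\le1$ and $|\xi_i-u_i|\le2\rho$. To obtain them, average the Lagrange weights of sufficiently many copies of one unisolvent set.

Let $\eta\le\rho$, to be chosen below. We choose the target balls so that, in the new coordinates, one solution $H$ starts within $\eta$ of $0$ and the other solutions $X^i$ start within $\eta$ of $u_i$.

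**The construction.** Run all the solutions on the same clock, and evaluate the weights at $\xi_i=X^i_t$. Put
$$D=Y-H,\qquad n=D/|D|,\qquad A=(1-\varepsilon)(I-2nn^\top),\qquad M_i=w_i(Y)I-w_i(H)A.$$
Let $\widetilde W$ be the extra Brownian motion. Solve
$$dY=A\,dH+\sum_iM_i\,dX^i+V\,d\widetilde W,\qquad Y_0=0,$$
where $V$ is the positive square root of
$$\bar a(Y)-A\bar a(H)A^\top-\sum_iM_i\bar a(X^i)M_i^\top.$$
We have $AA^\top=(1-\varepsilon)^2I$ and $0\le\sum_iM_iM_i^\top\le4\varepsilon^2I$. Hence $\varepsilon I\le V^2\le3\varepsilon I$ for small $r$.

The coefficients are bounded, and locally Lipschitz on $\{D\ne0\}$. So the solution exists up to the first time $\zeta_0$ at which one of the following occurs:

- $D=0$;
- one of $Y,H,X^1,\dots,X^K$ has moved a distance $\rho$ from its starting point;
- the rescaled time reaches $T/r^2$.

In the first case we continue with $Y=H$ until the end. In the first and third cases we set $\zeta=T$. In the second case we set $\zeta=r^2\zeta_0$.

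**The coefficients of $Y$.** The diffusion matrix is $\bar a(Y)$ by construction. Before $\zeta_0$, the drift is
$$\sum_iw_i(Y)\bar b(X^i)+A\Big(\bar b(H)-\sum_iw_i(H)\bar b(X^i)\Big)=\bar b(Y)+O(r^{\beta+1}).$$
After $Y$ and $H$ have met, the drift is exactly $\bar b(Y)$.

**The meeting probability.** Before $\zeta_0$ we have $|D|\le1$. The process $D$ has drift $O(r)$ and diffusion matrix $\Gamma=4nn^\top+O(\varepsilon)$. By Itô's formula, the drift of $|D|^{1/2}$ is
$$|D|^{-3/2}\Big(-\tfrac18n^\top\Gamma n+\tfrac14\big(\operatorname{tr}\Gamma-n^\top\Gamma n\big)+O(r)\Big)\le-\tfrac14$$
when $\varepsilon$ and $r$ are small. Optional stopping gives $\mathbb E\zeta_0\le4\sqrt\eta$. Returning to the original units proves (i).

The $K+2$ processes have bounded coefficients. So the second case has probability at most
$$C\rho^{-1}\big(\mathbb E\zeta_0+\sqrt{\mathbb E\zeta_0}\big).$$
This is at most $1/2$ for small $\eta$, which proves (ii). □

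### Proof of the upper bound in Theorem 4.2

Put $\ell=L/N$ and $p=(2\beta+2)/(d-2)$. We may assume that $\ell$ is large and that $N\le\ell^p$, since otherwise the bound is trivial.

Give each output path its own block of length $\ell$. For each $k\le\ell^{1/4}$, reserve in this block $K+1$ segments of length $\ell_k+T$, where $\ell_k=c\ell/k^2$. Leave a gap of length $\ell_k$ before each segment. Everything fits in the block if $c$ is small.

By (2.2), the joint law of all segments modulo $\mathbb Z^d$ is within $CN\ell e^{-c\sqrt\ell}$ of the law of independent stationary segments. We work under the latter law.

Put $\rho_k=C\ell_k^{-1/(d-2)}$, which is at most $r_0$ for large $\ell$. At attempt $k$, take the target balls at scale $\rho_k$ around the current endpoint of the output path. In each of the $K+1$ segments, search for the first visit to the corresponding ball before time $\ell_k$.

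If every search succeeds, run a round with the pieces of length $T$ that follow these visits. Given the searches, these pieces are independent solutions of (1.1). If a search fails, go to the next attempt.

By Lemma A.2 and Proposition 4.1, each attempt completes the path with conditional probability at least $2^{-K-2}$. We truncate completed paths at duration $T$. If all attempts fail, we finish the path with zero drift. The drift error of one path satisfies
$$\mathbb E\int|e_t|^2dt\le C\sum_k(1-2^{-K-2})^{k-1}\rho_k^{2\beta+2}+Ce^{-c\ell^{1/4}}\le C\ell^{-p}.$$
Lemma A.1 gives $\delta(L,N)\le C\sqrt{N\ell^{-p}}$. □

### Proof of the upper bound in Theorem 4.3

Let $u=cL/(\log L)^d$, with $c$ small, and write $r_j=r_j(u)$. The term $k=j$ in (4.1) shows that $r_j\ge u^{-1/(d-2)}$. We may assume that $L$ is large and that $\Phi(u)\le1$.

Put $\Lambda=\lceil C_1\log L\rceil$ with $C_1$ large. Cut out at least $c'L/\Lambda$ slots of length $1+T$, each preceded by a gap of length $\Lambda$. By (2.2), we may treat the slots as independent and stationary. The cost is at most $CLe^{-c'\Lambda}\le C\Phi(u)^{1/2}$.

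Path $j$ uses at most $\Lambda$ rounds, all at scale $s_j=r_j/(C_2\Lambda)$. For large $C_2$, we have $s_j\le r_0$, and all its target balls lie in $B(x_j,r_j)$. Its *request* is the first target ball of its current round for which it has no piece yet.

**Scheduling.** In each slot, activate the unfinished paths that have rounds left, independently, with probabilities
$$\pi_j=\frac{c_1}{u\,r_j^{d-2}}\le1.$$
Find the first time in the initial unit interval of the slot at which an active request is hit, breaking ties by index. Assign the following piece of length $T$ to the corresponding path, and store it unread.

When a path has $K+1$ pieces, run its round. The scheduling never looks at stored pieces. So, given everything read before a round, its pieces are independent solutions of (1.1).

**Service probability.** Let $z_j$ and $z_k$ be the centres of two requests. Then
$$C_2\Lambda\big(\|z_j-z_k\|+s_j+s_k\big)\ge\|z_j-z_k\|+r_j+r_k\ge\tfrac12\big(\|x_j-x_k\|+r_j\big).$$
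By Lemma A.2 and (4.1), the probability that request $j$ and some other active request are both hit is at most
$$Cs_j^{d-2}\sum_{k\neq j}\pi_k\Big(\frac{r_k}{\|x_j-x_k\|+r_j}\Big)^{d-2}\le Cc_1s_j^{d-2}.$$
Choose $c_1$ small. Then, in each slot, path $j$ receives a piece with conditional probability at least
$$c'\pi_js_j^{d-2}\ge c''/(u\Lambda^{d-2}).$$

If the constant in the definition of $u$ is small enough, this probability times the number of slots exceeds any prescribed multiple of $\Lambda$. A path needs at most $(K+1)\Lambda$ pieces. By Chernoff's bound and Proposition 4.1(ii), it remains unfinished with probability at most $2^{1-\Lambda}$. In that case we finish it with zero drift.

Each path uses at most two rounds on average. The total expected squared drift error is therefore at most
$$C\sum_j\big(s_j^{2\beta+2}+2^{-\Lambda}\big)\le C\Phi(u).$$
Lemma A.1 concludes the proof. □

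### Proof of the lower bounds in Theorems 4.2 and 4.3

**Lemma D.1.** *There are constants $\rho_0,C_0,c>0$ with the following property. Let $B(z_i,\rho_i)$ be finitely many disjoint balls with $\rho_i\le\rho_0$. Suppose that*
$$n_i:=\#\{j:\|x_j-z_i\|\le2\rho_i\}\ge C_0L\rho_i^{d-2}\quad\text{for all }i.$$
*Then $\delta(L,\mathbf x)^2\ge c(1\wedge S)$, where $S=\sum_in_i\rho_i^{2\beta+2}$.*

*Proof.* Fix a nonzero smooth vector field $\chi$ supported in the open unit ball. We compare the drift $0$ with
$$\psi=t\sum_i\rho_i^\beta\,\chi\big((\cdot-z_i)/\rho_i\big).$$
This drift lies in $\Sigma(\beta,R)$ for all $t\le t_0$, where $t_0$ is a constant.

Work under the drift $0$. Let $J^{(j)}=\int_0^T|\sigma^{-1}\psi|^2(X^j_s)\,ds$, and put $J=\sum_jJ^{(j)}$ and $I=\mathbb EJ$. Lemma 2.3(iii) gives $I\ge ct^2S$.

By Lemma 2.3(i) and $n_i\ge1$, the mean of this integral along one path, from any starting point, is at most $Ct^2S\le CI$. The Markov property gives $\mathbb E(J^{(j)})^2\le CI\,\mathbb EJ^{(j)}$. By independence, $\mathbb EJ^2\le CI^2$.

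The likelihood ratio of the $N$ paths is $Z=e^{\mathcal M-J/2}$. Here $\mathcal M$ is centred, $\mathbb E\mathcal M^2=I$, and $\mathbb E\mathcal M^4\le CI^2$ by the Burkholder–Davis–Gundy inequality. Hölder's inequality gives $\mathbb E|\mathcal M|\ge c\sqrt I$. The total variation distance between the two laws of the $N$ paths is therefore
$$\mathbb E(1-Z)_+\ge\mathbb E(1-e^{\mathcal M})_+\ge\tfrac12\mathbb E|\mathcal M|-\tfrac12I\ge c_2\sqrt I,$$
provided that $I\le c_3$. Take the largest $t\le t_0$ for which $I\le c_3$. Then $I\ge c(1\wedge S)$.

For the long trajectory, Pinsker's inequality bounds the distance between the two laws by
$$Ct\Big(L\sum_i\rho_i^{2\beta+d}\Big)^{1/2}\le Ct\sqrt{S/C_0}\le\tfrac12c_2\sqrt I$$
when $C_0$ is large. Kernels contract total variation, so $2\delta(L,\mathbf x)\ge\frac12c_2\sqrt I$. □

For Theorem 4.2, apply the lemma to the single ball with centre $x_0$ and radius $\rho_0\wedge(N/(C_0L))^{1/(d-2)}$.

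We turn to Theorem 4.3. Suppose first that $N\ge C_3L$, with $C_3$ large. Then some ball of radius $\rho_0$ contains enough points for the lemma to apply, and $\delta(L,\mathbf x)\ge c$.

Suppose now that $N<C_3L$. Put $u=C_4L\log L$ with $C_4$ large, and write $r_j=r_j(u)$. Then $u^{-1/(d-2)}\le r_j\le\rho_0$. Splitting the sum in (4.1) into dyadic shells gives
$$u\le CN+C\sum_{i\ge0:\ 2^ir_j\le\rho_0}(2^ir_j)^{2-d}\,\#\{k:\|x_k-x_j\|\le2^ir_j\}.$$
The sum has at most $C\log u$ terms. So, for large $C_4$, there is a radius $\rho_j\in[r_j,\rho_0]$ such that $B(x_j,\rho_j)$ contains at least $C_0L\rho_j^{d-2}$ of the points.

Select disjoint balls from this family greedily, in decreasing order of radius. Every $x_j$ is then within $2\rho_i$ of the centre of a selected ball with $\rho_i\ge\rho_j$. For the selected family,
$$S\ge\sum_j\rho_j^{2\beta+2}\ge\Phi(u).$$
Lemma D.1 gives the result. □

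### Proof of Corollary 4.4

The sum $U(r)=\sum_k(\|x_k-x_j\|+r)^{2-d}$ does not depend on $j$. For $\rho\le1$, the number of grid points within distance $\rho$ of $x_j$ has order $1+N\rho^s$. Hence, for $r\le1$, $U(r)$ lies between $c$ and $C\log(2/r)$ times
$$N+Nr^{s+2-d}+r^{2-d}.$$
At $r_*=N^{-1/(2\beta+2)}$, this gives $U(r_*)=N^{\gamma_*+o(1)}$.

If $\gamma<\gamma_*$, then eventually $r_j(CL\log L)\ge r_*$, so $\Phi(CL\log L)\ge1$. If $\gamma>\gamma_*$, then $r_j(cL/(\log L)^d)\le r_*N^{-\varepsilon}$ eventually, for some $\varepsilon>0$, so $\Phi(cL/(\log L)^d)\to0$. Theorem 4.3 gives both assertions. □
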